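# Recovery Threshold versus Precision in Coded Distributed Matrix Multiplication: Split-Digit Codes and a Converse for Long Inner Products

Claude

*Autonomous unpublished manuscript*

**Abstract.** MatDot codes cut two matrices into $p$ blocks each and recover the product from any $R=2p-1$ servers. Approximate MatDot (AMD) codes lower this recovery threshold to $p$, but Wang, Jia and Jafar showed, under simplifying assumptions, that they spend $p\nu$ digits per uploaded entry to deliver $\nu$ digits of the product. We study this price of precision in the same asymptotic model, where each server multiplies two blocks and returns the leading digits, and we allow arbitrary separate encoders and arbitrary decoders. For every $R\le 2p$ and any number of servers, we construct a code that uses $2p\nu/R$ digits per entry. Conversely, codes that compute arbitrarily long inner products and tolerate arbitrarily many stragglers need at least $(2p-1)\nu/R$ digits. Thus, for code families that handle all matrix sizes and all numbers of servers, the price of threshold $p$ is a factor between $2-1/p$ and $2$.

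## I. Introduction

In coded distributed matrix multiplication (CDMM), coded shares of two matrices $\mathbf U,\mathbf V$ are sent to $N$ servers, each server multiplies its shares, and a user must find $\mathbf{UV}$ from any $R$ answers. When the inner dimension is cut into $p$ parts, MatDot codes [1] achieve the recovery threshold $R=2p-1$. This is optimal among exact linear codes that tolerate stragglers [2].

Over the reals, a lower threshold can be bought with extra digits. The AMD codes of Jeong et al. [3] reach $R=p$ by using small evaluation points. Wang, Jia and Jafar [4] analyzed these codes in a Generalized Degrees of Freedom (GDoF) framework and found that the uploads need $p$ times the precision of the result, which cancels the whole benefit of partitioning. They left open whether other uses of digit levels could do better. The closest construction we know is due to Tang, Konstantinidis and Ramamoorthy [5], who pack several bounded integers into one number. For every threshold below $2p-1$, their precision factor is at least $3$.

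We determine the best possible factor to within $1/R$, for $R\le 2p-1$ and for code families that serve all matrix sizes and all $N$. Theorem 1 achieves the factor $2p/R$. Theorem 2 gives the lower bound $(2p-1)/R$ as $N$ grows, and $2p/(R+1)$ with just one straggler. These lower bounds are proved for inner products of growing length. Unlike the bound of [4], they assume no linear or polynomial structure, no independence of interference terms, and no genericity of evaluation points.

The construction builds on the removal of interference by rounding in [5]. It also builds on Harvey's multipoint Kronecker substitution [6], in which several evaluations replace zero padding and overlapping coefficients are peeled off in order. The converse uses the flattening method of Bourgain and Gamburd (see [7]), the Hölder amplification familiar from Bourgain's work on exponential sums, and the double large sieve of Bombieri and Iwaniec [8].

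*Notation:* $[N]=\{1,\dots,N\}$, $x^+=\max(x,0)$ and $e(x)=\exp(2\pi\mathrm ix)$. For vectors, $\le$ and the maximum $\vee$ are coordinatewise, and $|s|$ is the $\ell_1$ norm. For a set $A$ in an abelian group, $jA$ is its $j$-fold sumset.

## II. Preliminaries

### A. MatDot Codes [1]

Cut $\mathbf U$ into column blocks $\mathbf U_0,\dots,\mathbf U_{p-1}$ and $\mathbf V$ into row blocks $\mathbf V_0,\dots,\mathbf V_{p-1}$. Server $i$ multiplies the values of $\sum_j\mathbf U_jx^j$ and $\sum_j\mathbf V_jx^{p-1-j}$ at a point $\alpha_i$. The product polynomial has degree $2p-2$, and its middle coefficient is $\mathbf{UV}$. With fixed evaluation points, $\nu$ digits per entry give $\nu$ digits of the result, up to an additive constant.

### B. Thresholds Below $2p-1$ [3]–[5]

AMD codes take the $\alpha_i$ so small that powers above $p-1$ can be ignored. The main result of [4] is that their upload precisions satisfy $\min(\nu_f,\nu_g)\ge p\nu$. Its derivation treats the coefficients of the product polynomial as independent scalars with differential entropy bounded below.

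The code of [5] has threshold $R=2p'-1$ for a divisor $p'$ of $p$. Applied to $\nu$-digit inputs, it places $p/p'$ entries in one number at offsets of $2\nu$ digits. Each uploaded entry therefore has
$$\Big(\frac{4p}{R+1}-1\Big)\nu \tag{1}$$
digits.

## III. The Threshold–Precision Tradeoff

### A. GDoF Framework

As in [4], the base $B$ tends to infinity with all other parameters fixed. Constants in $O,\Omega,\Theta$ do not depend on $B$. Let $[x]_\mu=B^{-\mu}\lfloor B^\mu x\rfloor$, applied entrywise.

The inputs are $\mathbf U\in[0,1)^{\lambda\times pk}$ and $\mathbf V\in[0,1)^{pk\times\lambda}$. For each $B$, a *code* specifies measurable encoders $f_i,g_i$, $i\in[N]$, whose values are $\lambda\times k$ and $k\times\lambda$ real matrices with $O(1)$ entries. The uploads and answers are
$$\mathbf F_i=[f_i(\mathbf U)]_{\nu_f},\qquad \mathbf G_i=[g_i(\mathbf V)]_{\nu_g},\qquad \mathbf Y_i=[\mathbf F_i\mathbf G_i]_{\nu_y},$$
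where $0<\nu_y\le\min(\nu_f,\nu_g)$. For each $R$-subset $S\subseteq[N]$, the code also specifies an arbitrary decoder $\phi_S$. The code has *precision* $\nu>0$ if, for independent uniform input entries and every $S$,
$$\mathbb E\,\|\phi_S(\mathbf Y_S)-\mathbf{UV}\|_\infty=O(B^{-\nu}). \tag{2}$$

Let $\pi_N(p,R)$ be the infimum of $L/\nu$ such that codes of precision $\nu$ with $\nu_f=\nu_g=\nu_y=L$ exist for all $\lambda,k$. The *price of precision* is $\pi(p,R)=\sup_{N\ge R}\pi_N(p,R)$.

### B. Main Results: $2p-1\le R\,\pi(p,R)\le 2p$ for $R\le 2p-1$

**Theorem 1 (Achievability).** *For $1\le R\le2p$, $N\ge R$ and all $\lambda,k$, there is a code of precision $\nu$ with*
$$\nu_f=\nu_g=\nu_y=2p\nu/R.$$
*Its error is $O(B^{-\nu})$ on every input. For $R=1$, the value $(2p-1)\nu$ suffices.*

**Theorem 2 (Converse).** *Fix $p$, $R$, $N\ge R$, $\nu$ and $\nu_y$. Suppose codes of precision $\nu$ exist for $\lambda=1$ and arbitrarily large $k$. Then:*

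*(a) $R\nu_y\ge(2p-R)\nu$.*

*(b) If $N\ge R+1$, then $(R+1)\nu_y\ge2p\nu$.*

*(c) For every $\eta>0$ there is $N_0(p,R,\eta)$ such that $N\ge N_0$ implies $R\nu_y\ge(2p-1-\eta)\nu$.*

Since $\nu_y\le\min(\nu_f,\nu_g)$, these are also bounds on both upload precisions.

**Corollary.** *For $1\le R\le2p-1$,*
$$\frac{2p-1}{R}\le\pi(p,R)\le\frac{2p}{R},$$
*with equality on the left for $R=1$ and $R=2p-1$. If $R$ divides $p$, the price without stragglers is exactly $\pi_R(p,R)=2p/R-1$.*

*Proof.* Combine Theorem 1, Theorem 2(c) and MatDot codes. For the last claim, give each server $p/R$ pairs of blocks, encoded by the threshold-one code of Theorem 1. This meets Theorem 2(a). ∎

Theorem 2 is proved in Section VII. In outline, any decoder forces each phase $e(\theta\,\mathbf{UV})$ to correlate with some phase $e(\sum_i\xi_i\mathbf F_i\mathbf G_i)$. Comparing $\theta$ with $2\theta$, or one set of servers with another, eliminates $\mathbf{UV}$. What remains is an approximate orthogonality between the two uploads, which limits the information they can carry.

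### C. Split-Digit Codes: Proof of Theorem 1

Let $b=\lfloor cB^{\nu/R}\rfloor$ and $\alpha_i=i/K$. The large constant $K\ge N$ and the small constant $c>0$ are chosen below. Truncate all input entries to $R$ digits in base $b$, which changes $\mathbf{UV}$ by $O(B^{-\nu})$.

*Encoding.* For $0\le j<p$, put
$$c_j=(2j+R-2p)^+,\qquad d_j=(2p-2j-R)^+.$$
Write $\mathbf U_j=\mathbf U_j'+\mathbf U_j''$, where $\mathbf U_j'$ keeps the first $c_j$ base-$b$ digits. Write $\mathbf V_j=\mathbf V_j'+\mathbf V_j''$, where $\mathbf V_j'$ keeps the first $R-c_j$ digits. If $c_j=0$, then $\mathbf U_j'$ and $\mathbf V_j''$ vanish. The encoders evaluate at $\alpha_i$ the polynomials
$$\mathbf F(x)=\sum_{j}\big(x^j\,\mathbf U_j'+x^{p+j}\,b^{c_j-2j}\,\mathbf U_j''\big),\qquad
\mathbf G(x)=\sum_{j}\big(x^{p-j}\,b^{-d_j}\,\mathbf V_j'+x^{2p-j}\,b^{R-2p}\,\mathbf V_j''\big).$$
All coefficient entries lie in $[0,1)$. Using $d_j-c_j=2p-2j-R$, inspection of the four kinds of terms gives two facts:

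- The entries of the $x^l$ coefficient of $\mathbf F$ are multiples of $b^{2p-2l-R}$ and are at most $b^{2p-2l}$.
- The entries of the $x^l$ coefficient of $\mathbf G$ are multiples of $b^{-2l}$ and are at most $b^{R-2l}$.

Write $\mathbf F(x)\mathbf G(x)=\sum_l\mathbf X_lx^l$ and $\Delta_l=b^{2p-2l-R}$. Then
$$\mathbf X_l\in\Delta_l\,\mathbb Z^{\lambda\times\lambda},\qquad \|\mathbf X_{m}\|_\infty\le2pk\,\Delta_l\quad\text{for all }m\ge l+R. \tag{3}$$

Next, $\mathbf X_p=\sum_j\mathbf U_j'\mathbf V_j'$, because $\mathbf U'_j=0$ whenever $d_j>0$. Also $\mathbf X_{2p}=b^{R-2p}\sum_j(\mathbf U_j'\mathbf V_j''+\mathbf U_j''\mathbf V_j')$. Since $\mathbf U_j''\mathbf V_j''=O(b^{-R})$,
$$\mathbf{UV}=\mathbf X_p+b^{2p-R}\,\mathbf X_{2p}+O(b^{-R}). \tag{4}$$

*Decoding.* Here $C$ denotes constants that depend only on $p,N,k$. The three truncations make $\mathbf Y_i$ differ from $\sum_l\mathbf X_l\alpha_i^l$ by at most $CB^{-2p\nu/R}\le Cc^{2p}b^{-2p}$.

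Suppose $\mathbf X_0,\dots,\mathbf X_{l-1}$ are known, where $0\le l\le2p$. Subtract their contributions and divide by $\alpha_i^l$. This gives noisy values of $\sum_{r\ge0}\mathbf X_{l+r}K^{-r}i^r$ at the $R$ integers $i\in S$. Interpolate these values by a polynomial of degree less than $R$ in $i$. By (3), its coefficients equal $\mathbf X_{l+r}K^{-r}$, $0\le r<R$, up to an error of at most
$$CK^{-R}\Delta_l+CK^{2p}c^{2p}b^{-2p}. \tag{5}$$

Choose $K$ large and then $c$ small, so that (5) is less than $\Delta_l/2$ whenever $\Delta_l\ge b^{-2p}$. Rounding then recovers $\mathbf X_l$ exactly. By induction, the user finds every $\mathbf X_l$ with $l\le2p-R/2$, and in particular $\mathbf X_p$.

Interpolate once more, at $l=\lfloor2p-R/2\rfloor+1$. Now $\Delta_l\le b^{-2p}$ and $l\le2p\le l+R-1$, so (5) gives $\mathbf X_{2p}$ with error $O(b^{-2p})$. By (4), the user obtains $\mathbf{UV}$ with error $O(b^{-R})=O(B^{-\nu})$.

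If $R=1$, all $c_j=0$ and all $d_j\ge1$, so $b\,\mathbf G(\alpha_i)$ is bounded. Upload it in place of $\mathbf G(\alpha_i)$, use precision $(2p-1)\nu$ throughout, and divide the answer by $b$. The resulting noise is at most $Cc^{2p-1}b^{-2p}$, and the same decoder works. ∎

## IV. Observations

Table I compares the codes. At threshold $p$, split-digit codes reduce both the upload and the download of AMD codes by the factor $p/2$. For $p\ge3$ they upload less than repetition does. The unfavorable comparison with repetition found in [4] is therefore not forced by the threshold.

| | MatDot | AMD | [5], $p$ even | Split-digit | Repetition |
|---|---|---|---|---|---|
| Recovery threshold | $2p-1$ | $p$ | $p-1$ | $p$ | $1$ |
| Upload per server | $\nu/p$ | $\nu$ | $3\nu/p$ | $2\nu/p$ | $\nu$ |
| Total download | $(2p-1)\nu$ | $p^2\nu$ | $3(p-1)\nu$ | $2p\nu$ | $\nu$ |

*Table I. Digits uploaded per input entry and downloaded per output entry.*

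Theorem 1 improves strictly on (1) at every threshold $1<R<2p-1$ where (1) applies. It does not contradict [4]. The encoders are not AMD encoders, and the coefficients $\mathbf X_l$ lie on lattices, so they violate the entropy assumption made there.

For long inner products, Theorem 2 shows what approximation cannot achieve in this model. By (b), a code that tolerates one straggler with $\nu_y=\nu$ must have $R\ge2p-1$, even if it is nonlinear. By (c), with many stragglers the total download $R\nu_y$ cannot fall appreciably below that of MatDot codes, whatever the threshold. By (a) with $R=1$, the zero padding used in [5] is optimal for a single server.

## V. Example

Take $p=R=3$, so the inputs have three base-$b$ digits. Only the last blocks are split: $\mathbf U_2'$ keeps one digit and $\mathbf V_2'$ keeps two. The polynomials are
$$\mathbf F=x^2\mathbf U_2'+x^3\mathbf U_0+x^4b^{-2}\mathbf U_1+x^5b^{-3}\mathbf U_2'',\qquad
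\mathbf G=x\mathbf V_2'+x^2b^{-1}\mathbf V_1+x^3b^{-3}\mathbf V_0+x^4b^{-3}\mathbf V_2''.$$
The same three answers are interpolated three times.

1. The entries of $\mathbf X_3$ are multiples of $b^{-3}$, and $\mathbf X_6,\dots,\mathbf X_9$ are $O(b^{-3})$. Rounding gives $\mathbf X_3$.
2. The entries of $\mathbf X_4$ are multiples of $b^{-5}$, and $\mathbf X_7,\mathbf X_8,\mathbf X_9$ are $O(b^{-5})$. Rounding gives $\mathbf X_4$.
3. Since $\mathbf X_8,\mathbf X_9=O(b^{-7})$, the last interpolation gives $\mathbf X_6$ to within $O(b^{-6})$.

The output is $\mathbf X_3+b^3\mathbf X_6$. The code uses six base-$b$ digits per entry, where AMD codes use nine.

## VI. Conclusion

For $R\le 2p-1$ and code families covering all sizes and all $N$, the threshold times the price of precision lies between $2p-1$ and $2p$. The exact value for $1<R<2p-1$ remains open. The converse is asymptotic: it gives no practical estimate of how large $k$ must be, and $N_0$ in part (c) is a Ramsey number.

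Some restriction on the matrix shape is necessary in the converse, because decoders are unrestricted. For square inputs, an identity block in each upload makes the answer reveal the rest of both uploads. With $R=p\ge 2$ and $\nu_y=p\nu/(p-1)$, the user can then retrieve erasure-coded copies of $\mathbf U,\mathbf V$ and multiply them itself.

## VII. Appendix: Proof of Theorem 2

### A. Tools

For a real function $\Phi$ on a product of finite nonempty sets, define
$$\operatorname{disc}(\Phi;P,P')=\max_{|\chi|,|\chi'|\le1}\Big|\,\mathbb E_{x\in P,\,x'\in P'}\,\chi(x)\chi'(x')\,e(\Phi(x,x'))\Big|,$$
where the weights are complex. Adding to $\Phi$ a function of one variable leaves this quantity unchanged.

**Lemma 1.** *Let $\operatorname{disc}(\Phi;P,P')=\gamma>0$, and partition $P,P'$ into $m,m'$ parts. Some pair of parts has discrepancy at least $\gamma/2$ and sizes at least $\gamma|P|/(4m)$ and $\gamma|P'|/(4m')$.*

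*Proof.* Smaller parts cover at most a $\gamma/4$ fraction of each side. The remaining pairs therefore contribute at least $\gamma/2$ to the average. ∎

A *$K$-approximate group* in an abelian group is a finite symmetric set $H\ni0$ such that $2H$ is covered by $K$ translates of $H$. It satisfies $|jH|\le K^j|H|$. We use two published results.

**Weighted Balog–Szemerédi–Gowers theorem** [7, Sec. 1.4]. *There is an absolute constant $C_0$ with the following property. Let $\mu$ be a finitely supported symmetric probability measure with $\|\mu*\mu\|_2\ge\|\mu\|_2/K$, where $K\ge2$. Then some $K^{C_0}$-approximate group $H$ with $|H|\le K^{C_0}\|\mu\|_2^{-2}$ has a translate of $\mu$-measure at least $K^{-C_0}$.*

**Double large sieve** [8, Lemma 2.4]. *Let $\psi:P\to\prod_{j=1}^d[-T_j,T_j]$ and $\psi':P'\to\prod_{j=1}^d[-T_j',T_j']$. Let $\gamma$ be the largest fraction of $P$ mapped into one box with sides $1/T_j'$, and $\gamma'$ the largest fraction of $P'$ mapped into one box with sides $1/T_j$. Then*
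$$\operatorname{disc}(\langle\psi,\psi'\rangle;P,P')^2\le C_d\,\gamma\gamma'\prod_j(1+T_jT_j'),$$
*where $C_d$ depends only on $d$.*

**Lemma 2 (Flattening).** *For each $\epsilon\in(0,1)$ there are $t_0,\kappa_0>0$ such that the following holds for all large $Q$. Let $\mathcal X$ be a nonempty subset of a translate of a $Q^{\kappa_0}$-approximate group of size at most $Q$. Then there are $\mathcal X_*\subseteq\mathcal X$ with $|\mathcal X_*|\ge Q^{-\epsilon}|\mathcal X|$ and $1\le t\le t_0$ such that*
$$\|\rho\|_\infty\,|3A|\le Q^\epsilon. \tag{6}$$
*Here $\rho$ is the law of $\sum_{j=1}^t(x_j-\tilde x_j)$ for independent uniform $x_j,\tilde x_j\in\mathcal X_*$, and $A$ is its support.*

*Proof.* Put $I=\lfloor4/\epsilon\rfloor+1$ and $\kappa_I=\epsilon/(4I)$. For $i=I-1,\dots,0$, put $m_i=\lceil C_0/\kappa_{i+1}\rceil$ and $\kappa_i=\min(\kappa_{i+1},2^{-m_i-5}\epsilon)$.

At stage $i$ we have a set $\mathcal X_i$ inside a translate of a $Q^{\kappa_i}$-approximate group $H_i$ with $|H_i|\le Q^{1-i\epsilon/4}$, starting from $\mathcal X_0=\mathcal X$. Write $m=m_i$. Let $\mu_j$ be the law of a sum of $2^j$ independent differences of uniform elements of $\mathcal X_i$. It is supported on $2^{j+1}H_i$, and $\|\mu_j\|_2$ is nonincreasing in $j$.

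If $\|\mu_m\|_2^2\le Q^{\epsilon/2}/|H_i|$, stop and take $\mathcal X_*=\mathcal X_i$ and $\rho=\mu_{m+1}$. Then $\|\rho\|_\infty\le\|\mu_m\|_2^2$ and $|3A|\le|2^{m+4}H_i|\le Q^{\epsilon/2}|H_i|$, which proves (6).

Otherwise $\|\mu_m\|_2\ge1/Q$, so some $j<m$ has $\|\mu_{j+1}\|_2\ge Q^{-1/m}\|\mu_j\|_2$. The Balog–Szemerédi–Gowers theorem gives a $Q^{\kappa_{i+1}}$-approximate group $H_{i+1}$ with
$$|H_{i+1}|\le Q^{\kappa_{i+1}-\epsilon/2}|H_i|\le Q^{-\epsilon/4}|H_i|$$
and a translate of $\mu_j$-measure at least $Q^{-\kappa_{i+1}}$. Since $\mu_j$ is an average of translates of the uniform law on $\mathcal X_i$, some translate of $H_{i+1}$ contains at least this fraction of $\mathcal X_i$. Call that subset $\mathcal X_{i+1}$.

Stage $I$ cannot be reached, since it would give $|H_I|<1$. The total loss of density is at most a factor $Q^{\epsilon}$. ∎

### B. Null Frequencies

Fix $\epsilon$, and then fix $k$ for which a code exists and $k\epsilon>4t_0^2R\nu_y$. Put
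$$n=pk,\qquad q=\lceil B^\nu\rceil,\qquad\sigma=B^{-\nu_y},\qquad Q=B^{k(p\nu+N\nu_y+1)}.$$
Write $a\lesssim a'$ if $a\le Q^{C\epsilon}a'$ for large $B$, where $C$ depends only on $N$.

The inputs are now vectors $U,V\in[0,1)^n$. Round the uploads to a grid of spacing $\Theta(\sigma)$, fine enough that their inner products move by at most $\sigma$. Let $F_i,G_i$ be the rounded vectors. The true answers satisfy $|Y_i-\langle F_i,G_i\rangle|\le2\sigma$.

By averaging, we can restrict $U$ and $V$ to translates of $q^{-1}\mathbb Z^n$ on which (2) still holds for all $S$. Let $\mathcal X$ consist of the resulting $q^n$ points $(U,F_1,\dots,F_N)$, and $\mathcal X'$ of the points $(V,G_1,\dots,G_N)$. We regard $U,F_i,V,G_i$ as coordinate projections on $\mathbb R^{n+Nk}$.

For large $B$, each of $\mathcal X,\mathcal X'$ lies in a translate of a lattice box of size at most $Q$, and such a box is an $O(1)$-approximate group. Apply Lemma 2 repeatedly, removing the piece found each time, until half of each set is covered. Pairs of pieces cover at least a quarter of $\mathcal X\times\mathcal X'$, so (2) holds for all $S$ on some pair $\mathcal X_*\times\mathcal X'_*$. Fix this pair, with its $t,\rho,A$ and $t',\rho',A'$.

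Both pieces have size $\gtrsim q^n$, and all coordinates on $A,A'$ are $O(1)$. By (6), $|3A|\lesssim|A|$ and $|3A'|\lesssim|A'|$. By Markov's inequality, there is a constant $C_1$ such that each decoder errs by at most $C_1B^{-\nu}$ on at least $90\%$ of $\mathcal X_*\times\mathcal X'_*$.

For $\theta\in\mathbb R$ and $\xi\in\mathbb R^N$, define the bilinear form
$$\Phi_{\theta,\xi}=\theta\langle U,V\rangle-\sum_i\xi_i\langle F_i,G_i\rangle.$$
Call $(\theta,\xi)$ *null* if $\operatorname{disc}(\Phi_{\theta,\xi};A,A')\gtrsim1$. Each use of part (i) below enlarges the constant hidden in this definition. Every null pair that we form needs a number of such uses bounded in terms of $N$.

**Lemma 3.** *(i) Sums and differences of null pairs are null.*

*(ii) There is $\theta^*=\Theta(B^\nu)$ such that, for every $R$-subset $S$ and $0<\theta\le\theta^*$, some $\xi$ supported on $S$ with entries $O(B^{\nu_y})$ makes $(\theta,\xi)$ null. The constants are uniform in $\theta$.*

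*Proof.* (i) Negation preserves discrepancy. If $\Phi_1,\Phi_2$ are the forms of null pairs, then $\Phi_1(a_1,a_1')+\Phi_2(a_2,a_2')$ has discrepancy $\gtrsim1$ on $A^2\times A'^2$. Partition these sets by $a_2-a_1$ and $a_2'-a_1'$, which take $\lesssim|A|$ and $\lesssim|A'|$ values. Lemma 1 gives parts of sizes $\gtrsim|A|$ and $\gtrsim|A'|$, parametrized by $a_1$ and $a_1'$. On them the phase is $(\Phi_1+\Phi_2)(a_1,a_1')$ plus functions of one variable. Extending the weights by zero proves the claim.

(ii) Choose a constant $M$ with all $|Y_i|<M/4$. Put $\beta=7^{-R}/16$, and let $0<\theta\le\beta B^\nu/C_1$. Define $E\subset(\mathbb R/\mathbb Z)\times(\mathbb R/M\mathbb Z)^S$ as follows: $(\omega,v)\in E$ if, for some possible answer vector $Y_S$, the point $\omega$ is within $2\beta$ of $\theta\phi_S(Y_S)$ and each $v_i$ is within $3\sigma$ of $Y_i$. A given $v$ admits at most $7^R$ answer vectors, so its slice of $E$ has measure at most $1/4$.

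Convolve $1_E$ with a product of Fejér kernels that has at least $90\%$ of its mass in the box $|\omega|\le\beta$, $\|v\|_\infty\le\sigma$. Degree $D=D(R)$ in $\omega$ and degree $O(1/\sigma)$ in each $v_i$ suffice. The result $\Psi\ge0$ is a trigonometric polynomial with $O(\sigma^{-R})$ terms and coefficients of modulus at most $1$.

Whenever the decoder errs by at most $C_1B^{-\nu}$, the translate of this box centered at $\big(\theta\langle U,V\rangle,(\langle F_i,G_i\rangle)_{i\in S}\big)$ lies in $E$. So the mean of $\Psi$ at this point is at least $0.81$. The terms of $\Psi$ that do not involve $\omega$ sum to at most $1/4$. Hence there are an integer $1\le m\le D$ and a vector $\xi$, supported on $S$ with entries $O(1/\sigma)$, such that
$$\delta:=\big|\mathbb E_{\mathcal X_*\times\mathcal X'_*}\,e(\Phi_{m\theta,\xi})\big|=\Omega(\sigma^R).$$

Write $\Phi=\Phi_{m\theta,\xi}$. By bilinearity, $\mathbb E_{a\sim\rho}\,e(\Phi(a,x'))=|\mathbb E_{x\in\mathcal X_*}e(\Phi(x,x'))|^{2t}$, and similarly on the other side. Two applications of Hölder's inequality give
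$$\mathbb E_{\rho\times\rho'}\,e(\Phi)\ge\delta^{4tt'}\ge Q^{-\epsilon},$$
where the last step uses the choice of $k$. Using the weights $\rho/\|\rho\|_\infty$ and $\rho'/\|\rho'\|_\infty$ together with (6), we get $\operatorname{disc}(\Phi;A,A')\ge Q^{-3\epsilon}$. By (i), the pair $(D!\,\theta,(D!/m)\xi)$ is null. Take $\theta^*=D!\,\beta B^\nu/C_1$. ∎

### C. Two Inequalities

For $s\in[0,\infty)^N$, an *$s$-cell* is a set defined by fixing $\lfloor B^{s_i}F_i\rfloor$ for all $i$. Let $\mathcal N(s)$ be the number of $s$-cells that meet $A$, and put $h(s)=k^{-1}\log_B\mathcal N(s)$. Define $\mathcal N'$ and $h'$ from $G_i$ and $A'$ in the same way.

Write $a\preceq a'$ if $a\le a'+C\epsilon$ for large $B$, where $C$ depends only on $p,N,\nu,\nu_y$. Subdividing cells gives
$$h(\tilde s)\preceq h(s)+|(\tilde s-s)^+|. \tag{7}$$

Let $\mathcal B$ be a set on which each $F_i$ varies by $O(B^{-s_i})$. Then
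$$|2A\cap\mathcal B|\lesssim|A|/\mathcal N(s). \tag{8}$$
Indeed, $A$ has $\Omega(\mathcal N(s))$ points by which the translates of $\mathcal B$ are pairwise disjoint, and the corresponding translates of $2A\cap\mathcal B$ lie in $3A$. Since $A$ contains a translate of $\mathcal X_*$, the same argument gives
$$|2A\cap\mathcal B|\lesssim|A|/q^n\quad\text{if $U$ varies by $O(1/q)$ on $\mathcal B$.} \tag{9}$$
Note that $A\subseteq2A$, and that (7)–(9) also hold on the primed side.

Call $y\in[0,\infty)^N$ *admissible* if some null pair $(0,\tau)$ has $\max(1,|\tau_i|)=\Theta(B^{y_i})$ for all $i$.

**Lemma 4.** *(i) If $y$ is admissible and $0\le s\le y$, then*
$$h(y)-h(s)+h'(y-s)\preceq|y-s|. \tag{10}$$
*(ii) Let $y^1,y^2,u\ge0$. If, for $r=1,2$, some null pair $(\theta^*,\xi^r)$ has $|\xi_i^r|\le B^{y_i^r+u_i}$ for all $i$, then*
$$p\nu\preceq h(y^1)+h(y^2)-h(y^1\vee y^2)+h'(u). \tag{11}$$
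*Both statements also hold with $h$ and $h'$ exchanged.*

*Proof.* (i) Partition $A$ into $s$-cells. Lemma 1 gives a part $P$ with $|P|\gtrsim|A|/\mathcal N(s)$ and $\operatorname{disc}(\Phi_{0,\tau};P,A')\gtrsim1$. Fix $\bar a\in P$. Apply the double large sieve to $\psi=(F_i(a-\bar a))_i$ and $\psi'=(-\tau_iG_i(a'))_i$, with coordinate bounds $B^{-s_i}$ and $\Theta(B^{y_i})$.

A sieve box for $\psi$ confines $F_i$ to a range $O(B^{-y_i})$. A sieve box for $\psi'$ confines $G_i$ to a range $O(B^{s_i-y_i})$; this is automatic when $|\tau_i|\le1$. By (8),
$$1\lesssim\frac{\mathcal N(s)}{\mathcal N(y)}\cdot\frac1{\mathcal N'(y-s)}\cdot B^{k|y-s|},$$
which is (10).

(ii) The phase $\sum_r\Phi_{\theta^*,\xi^r}(a_r,a_r')$ has discrepancy $\gtrsim1$ on $A^2\times A'^2$. Partition $A^2$ by the $y^r$-cells of $a_r$, $r=1,2$. Partition $A'^2$ by $a_2'-a_1'$ and the $u$-cell of $a_1'$. Lemma 1 gives a part $P_1\times P_2$ and a part parametrized by $a'=a_1'\in P'$, with discrepancy $\gtrsim1$ and
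$$|P_1||P_2|\gtrsim\frac{|A|^2}{\mathcal N(y^1)\mathcal N(y^2)},\qquad|P'|\gtrsim\frac{|A'|}{\mathcal N'(u)}.$$
Fix $\bar a_r\in P_r$ and $\bar a'\in P'$. Up to functions of $(a_1,a_2)$ alone or of $a'$ alone, the phase is
$$\theta^*\langle U(a_1+a_2),V(a')\rangle-\sum_{r,i}\big\langle B^{y^r_i}F_i(a_r-\bar a_r),\ \xi^r_iB^{-y^r_i}G_i(a'-\bar a')\big\rangle.$$
Every vector in the last sum is $O(1)$. The double large sieve therefore gives $1\lesssim q^n\gamma\gamma'$. Here $\gamma$ and $\gamma'$ are the largest probabilities that $U(a_1+a_2)$ and $V(a')$, respectively, lie in one box of side $O(1/q)$.

By (9), $\gamma'\lesssim\mathcal N'(u)/q^n$. Also by (9), a given box admits $\lesssim|A|/q^n$ values of $a_1+a_2$. For each such value, $a_1$ lies both in a $y^1$-cell and in a reflected translate of a $y^2$-cell. By (8), it has $\lesssim|A|/\mathcal N(y^1\vee y^2)$ possibilities. Thus
$$\gamma\lesssim\frac{\mathcal N(y^1)\,\mathcal N(y^2)}{q^n\,\mathcal N(y^1\vee y^2)}.$$
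Since $q^n\ge B^{kp\nu}$, (11) follows. The arguments are symmetric in the two sides. ∎

We record two special cases. Taking $s=0$ in (10) gives
$$h(y)+h'(y)\preceq|y|\quad\text{for admissible }y. \tag{12}$$
Taking $y^1=y^2=z$ and $u=0$ in (11) gives
$$p\nu\preceq\min\{h(z),h'(z)\}\quad\text{if some null $(\theta^*,\xi)$ has all }|\xi_i|\le B^{z_i}. \tag{13}$$

### D. Completing the Proof

First, *if $y$ and $\tilde y$ are admissible, so is $y\vee\tilde y$.* Let $\tau,\tilde\tau$ be the corresponding vectors. For each $i$, at most one integer $m$ has $|\tau_i+m\tilde\tau_i|<|\tilde\tau_i|/2$. Some $m\in[N+1]$ avoids all these exceptions. Then $|\tau_i+m\tilde\tau_i|=\Theta(\max(|\tau_i|,|\tilde\tau_i|))$ for every $i$, and $(0,\tau+m\tilde\tau)$ is null.

Put $\theta_j=2^{j-J}\theta^*$ for $0\le j\le J$. Choose $2^J=\Theta(B^\nu)$ large enough that $|\theta_0\langle U,V\rangle|\le1/6$ on $A\times A'$, so that $(\theta_0,0)$ is null. For each $S$, set $\xi^S_0=0$ and take null pairs $(\theta_j,\xi_j^S)$, $1\le j\le J$, from Lemma 3. Define
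$$y_i^S=\log_B\max\Big(1,\max_{j<J}|\xi^S_{j+1,i}-2\xi^S_{j,i}|\Big),\qquad z_i^S=\log_B\max\Big(1,3\max_{j\le J}|\xi^S_{j,i}|\Big).$$
Both vectors vanish outside $S$. Since $\xi^S_j=\sum_{l<j}2^{j-1-l}(\xi^S_{l+1}-2\xi^S_l)$,
$$y^S_i\le z^S_i\preceq\min(y^S_i+\nu,\ \nu_y). \tag{14}$$

Each pair $(0,\xi^S_{j+1}-2\xi^S_j)$ is null. Choosing a maximizing $j$ for each coordinate and using closure under $\vee$ shows that *$y^S$ is admissible*.

For a set $W$ of $R+1$ servers, put $w^W=\bigvee_{S\subset W}z^S$. For $i\in W$, the pair $(0,\xi_j^S-\xi_j^{W\setminus\{i\}})$ is null, and its $i$th coordinate is $\xi^S_{j,i}$. Its $l$th coordinate is $O(B^{w^W_l})$ for every $l$. Choosing a maximizing $(S,j)$ for each $i$ shows in the same way that *$w^W$ is admissible*.

*Proof of (a).* Fix $S$ and write $y=y^S$, $z=z^S$. By (13), (7), (12) and (14),
$$2p\nu\preceq h(y)+h'(y)+2|z-y|\preceq|z|+|z-y|\preceq R(\nu_y+\nu).$$
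Let $\epsilon\to0$.

*Proof of (b).* For $w=w^W$, (13), (12) and (14) give
$$2p\nu\preceq h(w)+h'(w)\preceq|w|\preceq(R+1)\nu_y.$$
Let $\epsilon\to0$.

*Proof of (c).* We may assume $\nu_y\le2p\nu$. Put $\zeta=\eta\nu/(R+2)$. Color each $R$-subset $S$ by the list of pairs $(\lfloor y^S_i/\zeta\rfloor,\lfloor z^S_i/\zeta\rfloor)$, with $i\in S$ in increasing order. For large $B$, the number of colors is bounded in terms of $p,R,\eta$. By Ramsey's theorem, if $N\ge N_0(p,R,\eta)$ there is a set $W=\{i_1<\dots<i_{R+1}\}$ whose $R$-subsets all have the same color.

Let $m$ be a position in this common list whose second entry is largest. Put
$$S_1=W\setminus\{i_{m+1}\},\quad S_2=W\setminus\{i_m\},\quad y^r=y^{S_r},\quad\bar y=y^1\vee y^2,\quad w=w^W.$$
The servers in $W$ are of two kinds.

- Each of the $R-1$ common servers has the same position in $S_1$ and $S_2$, so $|y_i^1-y_i^2|\le\zeta$.
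- The server $i$ that belongs only to $S_r$ has position $m$ there. So $\bar y_i=y_i^r$ and $w_i\le z_i^{S_r}+\zeta\preceq y_i^r+\nu+\zeta$.

Consequently $u=w-\bar y+\zeta1_W$ satisfies $z^{S_r}\le y^r+u$ for $r=1,2$. By (11) and (7),
$$p\nu\preceq h(y^1)+h(y^2)-h(\bar y)+h'(w-\bar y)+(R+1)\zeta.$$
Add the bound $p\nu\preceq h(w)$ from (13), and apply (10) with $y=w$ and $s=\bar y$. This gives
$$2p\nu\preceq h(y^1)+h(y^2)+|w-\bar y|+(R+1)\zeta.$$
The same holds with $h'$ in place of $h$. Adding the two bounds and using (12),
$$4p\nu\preceq\sum_{i\in W}\big(y_i^1+y_i^2+2w_i-2\bar y_i\big)+2(R+1)\zeta.$$
A common server contributes at most $2w_i\preceq2\nu_y$ to the sum. Each of the other two contributes $w_i+(w_i-y_i^r)\preceq\nu_y+\nu+\zeta$. Hence
$$4p\nu\preceq2R\nu_y+2\nu+2(R+2)\zeta.$$
Since $N_0$ does not depend on $\epsilon$, we may let $\epsilon\to0$. This gives $R\nu_y\ge(2p-1-\eta)\nu$. ∎
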